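# Binary and Ternary Quantization Halve the Excess Risk of Interpolating Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision data are sometimes classified more accurately than the data they replace. Lu, Chen and Li showed that binary and ternary quantization can increase the feature discrimination of two well-separated Gaussian classes. This leaves open whether a trained classifier gains, by how much, and for which distributions. We answer these questions for classifiers that interpolate their training labels, including the Laplace kernel machine and wide ReLU networks in the kernel regime. For every distribution with a bounded density on a $d$-dimensional manifold, $d\ge2$, the asymptotic square risk is $1+\gamma$ times the Bayes risk. The constant $\gamma$ depends only on $d$ and on the exponent $\alpha$ of the kernel's cusp, and $\gamma\sim\alpha/d$ as $\alpha/d\to0$. Quantizing a random projection of the data replaces $\alpha$ by $\alpha/2$. Hence, once $d$ exceeds an absolute constant, quantization strictly improves the classifier at every threshold and for every such distribution with noisy labels. The ratio of excess risks tends to one half as $d$ grows. The result also proves, to first order and without a Gaussian design assumption, the predicted $1/d$ law for Laplace kernel interpolation.

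## 1 Introduction

Quantization is usually regarded as a way of exchanging accuracy for lower storage and computation costs. Yet very coarse quantization sometimes improves classification (Courbariaux et al., 2015; Lu et al., 2023). Processing the data cannot lower the Bayes risk, so any such gain must come from the way a classifier uses its training sample.

Lu et al. (2025) proposed to study the phenomenon through feature discrimination, a ratio of inter-class to intra-class scatter. They considered one standardized coordinate with Gaussian classes $N(\pm\mu,1-\mu^2)$. They derived conditions under which a threshold increases the ratio, and found numerically that these can be met when $\mu>0.76$ for binary and $\mu>0.66$ for ternary quantization. Their experiments suggest a broader effect, since trained classifiers also gain on data that are not Gaussian.

This paper proves such an effect and determines its size. We quantize a random projection of the data, as in similarity hashing (Charikar, 2002), and train the same kernel classifier to zero training error before and after. For the Laplace kernel and the ReLU neural tangent kernel, the asymptotic square risk after $L$ rounds of quantization is

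$$R_L=R_*\Big(1+\frac{1+o(1)}{2^L d}\Big).$$

Here $R_*$ is the Bayes risk and $d$ is the intrinsic dimension. The $o(1)$ term vanishes as $2^Ld\to\infty$ and depends on neither the distribution nor the threshold. Thus each round halves the excess risk and increases the discrimination of the classifier's output. The excess classification error is also halved under a regularity condition at the decision boundary.

We now review related work. Cover and Hart (1967) obtained a distribution-free limit for the nearest neighbor rule. For kernel interpolation in fixed dimension, Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023) proved inconsistency, and Barzilai and Shamir (2024) proved upper bounds that may still grow with the sample size. These results do not determine the constant, and Haas et al. note that their method does not readily give its dependence on $d$. Mallinar et al. (2022) predicted the value $\alpha/d$ by treating kernel eigenfunctions as Gaussian variables. To our knowledge, that prediction has not been proved for these kernels.

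Bietti and Bach (2021) showed that each layer of step activations halves the exponent of a network's kernel, and we use this fact. Other work shows that specially designed activations can make interpolation consistent (Radhakrishnan et al., 2023; Haas et al., 2023), and that random layers regularize when the dimension grows with the sample size (Schröder et al., 2023). Our proof draws on the screening effect in kriging (Stein, 2002) and on splitting a kernel matrix into a low-rank part and a nearly diagonal part (Bartlett et al., 2020). It combines these with an exact leave-one-out identity, which fixes the constant.

## 2 Problem Formulation

This section introduces the quantizers, the data model and the performance measures.

### 2.1 Quantization functions

Let $f$ be either of the quantizers of Lu et al. (2025):

$$f_b(x;\tau)=\mathbf 1\{x>\tau\},\qquad f_t(x;\tau)=\mathbf 1\{x>\tau\}-\mathbf 1\{x<-\tau\}.$$

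The threshold is fixed and arbitrary, with $\tau\ge0$ for $f_t$. One *round of quantization* maps a unit vector $z$ to

$$f(Uz)/|f(Uz)|,$$

where $U$ is a standard Gaussian matrix with $m$ rows and $f$ acts on each entry. A zero code is sent to a fixed unit vector. Different rounds use independent matrices, and none depends on the data.

For a unit vector $x$, the *original data* are $z_0(x)=(x,1)/\sqrt2$, where the extra coordinate acts as a bias. The result of $L$ rounds is denoted by $z_L(x)$.

### 2.2 Data distributions

**Property 1 (Distribution of the data).** The label is $Y\in\{-1,1\}$. The input $X$ lies in a compact subset $\mathcal M$ of a $d$-dimensional $C^1$ submanifold of the unit sphere in $\mathbb R^p$, with $d\ge2$. It has a bounded density with respect to the volume measure.

Data in $\mathbb R^d$ can be placed on the sphere without loss by inverse stereographic projection. We write

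$$\eta(x)=E[Y\mid X=x],\qquad R_*=E[1-\eta(X)^2].$$

No smoothness of $\eta$ or of the density is assumed. Throughout, $0<R_*<1$.

### 2.3 Feature discrimination

A *kernel of exponent* $\alpha\in(0,1]$ is a function $k(\langle z,z'\rangle)$, where $k$ is a power series with nonnegative coefficients, $k(1)=1$, and

$$1-k(1-s)\sim c\,s^{\alpha/2}\quad(s\downarrow0)$$

for some $c>0$. The Laplace kernel of any bandwidth has exponent $1$. So does the normalized neural tangent kernel of a ReLU network of any fixed depth (Jacot et al., 2018; Bietti and Bach, 2021).

Given $n$ independent examples, the classifier is the function of minimum kernel norm that takes the value $Y_i$ at each $z_L(X_i)$. A pseudoinverse is used if the kernel matrix is singular. Let $S_n$ be its score on an independent test example $(X,Y)$. The predicted label is the sign of $S_n$.

**Definition 2 (Risk and discrimination).** The risk of a score $S$ is $E(Y-S)^2$. For equally likely classes, its discrimination in the sense of Lu et al. (2025) is

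$$\frac{E(S_+-S_-)^2}{E(S_+-S_+')^2+E(S_--S_-')^2},$$

where $S_\pm,S_\pm'$ are independent and have the law of $S$ given $Y=\pm1$. We write $R_L$ and $D_L$ for the risk and discrimination of the limit law of $(Y,S_n)$ after $L$ rounds.

This law includes the randomness of the training sample and the projections. Equivalently, $R_L$ is obtained by clipping $S_n$ to $[-T,T]$ and letting first $n$ and then $T$ tend to infinity.

### 2.4 Goal

We ask when $R_1<R_0$ and $D_1>D_0$, and how large the gain is.

## 3 Discrimination Analysis

### 3.1 Theoretical results

Fix a kernel of exponent $\alpha$ and an integer $L\ge0$, and put $\alpha_L=2^{-L}\alpha$. We assume Property 1 and a code length $m\ge n^{2/d}\log^2n$.

**Theorem 3 (Limit law).** There is a random sequence $W\in\ell^2$, whose law depends only on $(\alpha_L,d)$, such that $(\eta(X),Y,S_n)$ converges in distribution to $(\eta(X),Y,S)$, where

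$$S=\eta(X)+\sum_{j\ge1}W_j\,\big(Y_j'-\eta(X)\big).$$

Here $W$ is independent of everything else, and given $X$, the $Y_j'$ are independent copies of $Y$. With $\gamma=\gamma(\alpha_L,d)=E\|W\|^2$, we have

$$R_L=(1+\gamma)R_*,\qquad D_L=\frac12+\frac{(1-R_*)^2}{R_*(1-R_*+\gamma)}.\tag{1}$$

The second formula assumes equally likely classes and $\gamma<\infty$.

**Theorem 4 (Size of the constant).** For all $\alpha\in(0,1]$ and $d\ge2$, we have $\gamma(\alpha,d)>0$. There are absolute constants $C,\theta_0>0$ such that, whenever $\theta=\alpha/d\le\theta_0$,

$$|\gamma(\alpha,d)-\theta|\le C\theta^2\log(1/\theta).$$

**Theorem 5 (Binary and ternary quantization).** The following statements hold for both quantizers and every threshold.

(a) There are absolute constants $C,d_0$ such that, for $d\ge d_0$ and every $L\ge0$,

$$\left|\frac{R_{L+1}-R_*}{R_L-R_*}-\frac12\right|\le\frac{C\log d}{d}<\frac12.$$

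In particular $R_{L+1}<R_L$, and $D_{L+1}>D_L$ for equally likely classes.

(b) For every $d\ge2$, there is $L_0(\alpha,d)$ such that $R_L<R_0$ for all $L\ge L_0$.

(c) Suppose that $\eta(X)$ has a bounded density $h$ that is continuous at $0$. Then every limit point, as $n\to\infty$, of the classification error equals

$$\text{Bayes error}+\Big(\frac{h(0)}2+o(1)\Big)\frac{\alpha}{2^Ld}.$$

For fixed $h$, the $o(1)$ term tends to zero uniformly as $\alpha/(2^Ld)\to0$.

**Remarks:** 1) The exponent in the code length cannot be lowered for interpolation. On the $d$-sphere, one round produces $O(m^d)$ different codes. If $m=o(n^{2/d})$, two training points therefore share a code with probability tending to one.

2) The case $L=0$, $\alpha=1$ is the $1/d$ law predicted by Mallinar et al. (2022). For $L=0$, the unclipped mean squared error also converges to $(1+\gamma)R_*$, provided that $d>8\alpha$, the density is bounded above and below on the sphere, and $\eta$ has finite kernel norm. This is proved at the end of Appendix A.2.

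3) The results let $n\to\infty$ at fixed $d$. We give no rate in $n$ and no numerical value for $d_0$. They concern interpolating classifiers on projected data, and do not assert a gain for an optimally regularized classifier.

### 3.2 Origin of the constant

The score is a weighted sum of training labels, and its excess risk comes from the sum of the squared weights. Let $v$ be the squared distance, in feature space, from the test point to the span of the training points. It has order $n^{-\alpha/d}$.

Deleting one training point increases $\log v$. When $\alpha/d$ is small, we show that the increase is nearly the squared weight of that point. The sum of the squared weights is therefore nearly the rate at which $\log v$ falls as $\log n$ grows, which is $\alpha/d$.

A threshold separates two inputs at distance $r$ with probability of order $r$. Their codes are then at Euclidean distance of order $\sqrt r$, so $\alpha$ is halved.

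## 4 Examples

### 4.1 Gaussian data

Let the classes be $N(\pm\mu,\Sigma)$ in $\mathbb R^d$ with equal priors, mapped stereographically to the sphere, and fix $\Delta^2=\mu^\top\Sigma^{-1}\mu>0$. In the original coordinates $\eta(x)=\tanh(\mu^\top\Sigma^{-1}x)$, so $h(0)=\varphi(\Delta)/\Delta$. Here $\varphi$ and $\Phi$ denote the standard normal density and distribution function. For a kernel of exponent $1$, Theorem 5(c) gives the large-sample error

$$\Phi(-\Delta)+(1+o(1))\,\frac{\varphi(\Delta)}{2^{L+1}\Delta\,d}\qquad(2^Ld\to\infty).$$

The gain occurs for every covariance matrix and at every separation.

### 4.2 General data

**Comparison between projection and quantization.** If $f$ is replaced by the identity, a round is asymptotically an isometry on the data, and the proof of Theorem 3 returns $R_0$. The gain is due to the quantizer.

**Comparison between risk and quantization error.** The quantization error varies with $\tau$ and differs between binary and ternary codes. The limit law depends on neither choice.

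**Linear and Gaussian kernels.** Suppose instead that $0<k'(1)<\infty$, $L\ge1$, and $m\to\infty$ before $n$. The composite of $k$ with the rounds is then a kernel of exponent $2^{1-L}$ on the original data. Theorems 3 and 4 give a relative excess risk of $(1+o(1))2^{1-L}/d$.

**Multiclass classification.** Apply (1) to each one-versus-rest score and sum over the classes. The same factor $1+\gamma$ and the same halving hold for the total square loss.

## 5 Conclusion

For interpolating kernel classifiers, the benefit of binary and ternary quantization requires neither Gaussian classes nor a large separation nor a tuned threshold. In the large-sample limit, the relative excess risk is determined by the dimension of the data and the exponent of the kernel. Quantization halves that exponent and, to first order, halves the excess risk. Finite-sample rates remain open, as does the question of whether a single round helps in every dimension.

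## Appendix A. Proofs for Section 3

### A.1 Preliminaries

Let $X_0$ be the test point and $N=n+1$. Let $K$ be the kernel matrix of $X_0,\dots,X_n$, assumed positive definite, and let $P=K^{-1}$. Put

$$v_i=\min\{u^\top Ku:u_i=1\}=1/P_{ii},\qquad w_{ij}=-v_iP_{ij}\quad(j\ne i).$$

The minimizer has entries $u_j=-w_{ij}$, and $S_n=\sum_{j\ge1}w_{0j}Y_j$ (Dubrule, 1983). We write $w=(w_{0j})_{j\ge1}$. Multiplying $K$ by a positive number does not change $w$. Deleting point $j$ raises $v_i$ to

$$v_{i\setminus j}=\frac{v_i}{1-v_iv_jP_{ij}^2}.\tag{2}$$

Suppose that $K\succeq G=\operatorname{diag}(g_i)\succ0$. Then $B=G^{1/2}PG^{1/2}$ satisfies $0\preceq B\preceq I$, so $\sum_jB_{ij}^2\le1$. If $g_i$ and $a_i\ge0$ are defined symmetrically in the indices, exchangeability gives

$$E\sum_jB_{0j}^2a_j=E\Big[a_0\sum_jB_{j0}^2\Big]\le Ea_0.\tag{3}$$

### A.2 Proof of Theorem 3

In this subsection, constants $c,C>0$ may depend on the distribution, the kernel, $f$ and $L$, but not on $n$.

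**Step 1: the kernel matrix.** We verify the following condition, with $a=\alpha/2$ and $\beta=2^{1-L}$.

> **(K)** On a symmetric event of probability tending to one, determined by the inputs and the projections, $K=\int K_t\,\nu(dt)$. Here $\nu$ is a fixed probability measure on $[0,\infty)$ with $\nu[t,\infty)\asymp t^{-a}$ for $t\ge1$, where $0<a<1$. The matrices $K_t$ are positive semidefinite with unit diagonal, and
> $$1-(K_t)_{ij}\le Ct|X_i-X_j|^\beta,\qquad |(K_t)_{ij}|\le Ce^{-ct|X_i-X_j|^\beta}.$$
> For some $A>0$, we also have $1-K_{ij}=(A+o(1))|X_i-X_j|^{a\beta}$ as $n\to\infty$ and $|X_i-X_j|\to0$.

Let $Z,Z'$ be standard normal with correlation $1-s$, and define

$$V(s)=1-\kappa(1-s)=\frac{E(f(Z)-f(Z'))^2}{2Ef(Z)^2}.$$

By the Hermite expansion, $\kappa$ has nonnegative Taylor coefficients. The function $V$ is continuous, is positive on $(0,2)$, and maps $[0,1]$ into itself. As $s\downarrow0$, a threshold $\tau$ lies between $Z$ and $Z'$ with probability $(2+o(1))\varphi(\tau)\sqrt{s/\pi}$. Two distinct thresholds do so with probability $o(\sqrt s)$. Hence $V(s)\sim c\sqrt s$.

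The bounded density gives, for all $x$ and $r>0$,

$$E\,\#\{j\ge1:n^{1/d}|X_j-x|\le r\}\le Cr^d.\tag{4}$$

So, with probability tending to one, all distances $|X_i-X_j|$ exceed $n^{-2/d}(\log n)^{-1/2}$.

Consider one round, applied to two unit vectors with inner product $1-s$, where $c|X_i-X_j|^2\le s\le3/2$. Then $mV(s)\ge c(\log n)^{3/2}$. Let $y,y'$ be their codes divided by $(mEf(Z)^2)^{1/2}$. Chernoff bounds give, simultaneously for all pairs and with probability tending to one,

$$|y|,\,|y'|=1+O\big(\sqrt{\log n/m}\big),\qquad |y-y'|^2=(2+o(1))V(s).$$

The new value of $s$ is therefore

$$\frac{|y-y'|^2-(|y|-|y'|)^2}{2|y||y'|}=(1+o(1))V(s).$$

By induction on the rounds, uniformly over pairs,

$$s_{ij}:=1-\langle z_L(X_i),z_L(X_j)\rangle=(1+o(1))V^{\circ L}\big(|X_i-X_j|^2/4\big)\asymp|X_i-X_j|^\beta,$$

and $s_{ij}\le1+o(1)$. Let $\nu$ place the Taylor coefficients of $k$ on the integers, and let $(K_t)_{ij}=(1-s_{ij})^t$. The Schur product theorem gives $K_t\succeq0$. The Tauberian theorem for power series gives $\nu[t,\infty)\sim ct^{-a}$ (Feller, 1971, XIII.5). The other parts of (K) follow from the formula for $s_{ij}$.

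Steps 2–4 use only (K), exchangeability and the bounded density on $\mathcal M$. They do not use the sphere. From now on we write $\alpha$ for $a\beta\le1$ and put $\theta=\alpha/d$. Expectations involving $K$ are restricted to the event in (K).

Set $r_{ij}=n^{1/d}|X_i-X_j|$, multiply $K$ by $n^\theta$, and rescale $t$ by $n^{-\beta/d}$. Then $K=\int K_t\,\nu_n(dt)$, and the bounds on $K_t$ hold with $r_{ij}$ in place of $|X_i-X_j|$. Moreover, $\nu_n[t,\infty)\le Ct^{-a}$ for $t>0$, and $\nu_n[t,\infty)\ge ct^{-a}$ for $t\ge1$.

**Step 2: a diagonal lower bound.** Define

$$\lambda_i=\max\Big\{1,\ \max_{j\ne l}\frac{(1+r_{ij})^{-(d+1)}}{r_{jl}}\Big\}.$$

The triangle inequality gives $\lambda_i\le(1+r_{ij})^{d+1}\lambda_j$. For $1\le q<d$, (4) gives

$$E\lambda_0^q\le1+E\sum_{j\ne l}(1+r_{0j})^{-(d+1)}r_{jl}^{-q}\mathbf 1\{r_{jl}<1\}\le C_q.\tag{5}$$

Let $t_i=C_1\lambda_i^\beta$ with $C_1\ge1$. From each $K_t$, subtract its principal block on $\{i:t_i>t\}$, which is positive semidefinite. Integrating gives $K\succeq K'$, where

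$$K'_{ij}=\int_{t\ge\min(t_i,t_j)}(K_t)_{ij}\,\nu_n(dt).$$

Fix $i$, and put $y_j=\min(\lambda_i,\lambda_j)r_{ij}$ for $j\ne i$. Then

$$y_j\ge\max(1,r_{ij}),\qquad \lambda_i/\min(\lambda_i,\lambda_j)\le(1+y_j)^{d+1}.$$

In the rescaled distance, the points with $y_j\le y$ lie within $y(1+y)^{d+1}/\lambda_i$ of point $i$. By the definition of $\lambda_i$, they are at least $(1+y)^{-(d+1)}/\lambda_i$ apart. A volume comparison in $\mathbb R^p$ bounds their number by a fixed polynomial in $y$. Hence, for $C_1$ large,

$$\sum_{j\ne i}\frac{|K'_{ij}|}{K'_{ii}}\le C\sum_{j\ne i}(1+y_j)^{d+1}e^{-cC_1y_j^\beta}\le\frac12.$$

Diagonal dominance and (5) now give

$$K\succeq G=\operatorname{diag}(g_i),\qquad g_i=c\lambda_i^{-\alpha},\qquad Eg_0^{-3/2}\le C.\tag{6}$$

**Step 3: distant points can be ignored.** Let $v_0^{(J)}\ge v_0$ be computed from only the $J$ nearest neighbors of $X_0$. We show that

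$$v_0^{(J)}-v_0\to0\ \text{ in probability, as }n\to\infty\text{ and then }J\to\infty.\tag{7}$$

In the rescaled space, take a grid of cubes of side $\ell$. Group the cubes into blocks of side $\ell'$, a multiple of $\ell$, and shift the whole grid uniformly at random. A superscript $\square$ on a matrix means that entries joining different blocks are set to zero. Split $K=K^{\rm lo}+K^{\rm hi}$ according to whether $t<\delta$ or $t\ge\delta$.

Let $\Pi$ project onto the vectors whose entries sum to zero in each cube. At most $C(1+n/\ell^d)$ cubes meet the data. This also bounds, up to a factor $2$, the rank of $K^{\rm lo}-\Pi K^{\rm lo}\Pi$. Since

$$K^{\rm lo}_{ii}-K^{\rm lo}_{ij}\le Cr_{ij}^\beta\int_{t<\delta}t\,\nu_n(dt)\le Cr_{ij}^\beta\delta^{1-a},$$

the positive semidefinite matrix $\Pi K^{\rm lo}\Pi$ has trace at most $CN\ell^\beta\delta^{1-a}$. Both statements also hold for $(K^{\rm lo})^\square$.

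Points $i$ and $j$ fall in different blocks with probability at most $Cr_{ij}/\ell'$. Also $|K^{\rm hi}_{ij}|\le C\delta^{-a}e^{-c\delta r_{ij}^\beta}$. By (4),

$$E\|K^{\rm hi}-(K^{\rm hi})^\square\|_F^2\le C_\delta N/\ell'.$$

The trace norm is at most $\sqrt N$ times the Frobenius norm. Thus $K-K^\square$ is a matrix of rank at most $C(1+n/\ell^d)$ plus a matrix of expected trace norm at most $N(C\ell^\beta\delta^{1-a}+C_\delta\ell'^{-1/2})$.

Let $\phi(x)=1/\max(x,1)$. A symmetric perturbation changes $\operatorname{tr}\phi(\cdot)$ by at most its rank, and by at most its trace norm. These facts follow from eigenvalue interlacing and Lidskii's inequality (Bhatia, 1997, Chapter III).

Apply them to $G^{-1/2}KG^{-1/2}$ and $G^{-1/2}K^\square G^{-1/2}$. Both matrices dominate $I$, so their $\phi$-traces are $\sum_ig_i/v_i$ and $\sum_ig_i/v_i^\square$, where $v_i^\square$ uses only the block of $X_i$. Count the rows and columns with $g_i<\epsilon$ as part of the low-rank term. By (6), their expected number is at most $C\epsilon N$. Exchangeability gives

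$$\limsup_nE\Big[\frac{g_0}{v_0}-\frac{g_0}{v_0^\square}\Big]\le C(\epsilon+\ell^{-d})+\epsilon^{-1}\big(C\ell^\beta\delta^{1-a}+C_\delta\ell'^{-1/2}\big).$$

Choosing $\epsilon,\ell,\delta,\ell'$ in this order makes the right side arbitrarily small.

By (4), for large $J$ all training points in the block of $X_0$ are among its $J$ nearest neighbors, with probability close to one. In that case $v_0\le v_0^{(J)}\le v_0^\square$. Finally, $1/g_0$ is tight by (6), and $v_0^{(J)}\le v_0^{(1)}\le C\min_{j\ge1}r_{0j}^\alpha$ is tight. This proves (7).

**Step 4: convergence of the weights.** Order the training points by distance from $X_0$. Let $w^{(J)}$ be the weights computed from the first $J$ points, extended by zero. Pythagoras' theorem and (6) give

$$\sum_jg_j\big(w_j-w_j^{(J)}\big)^2\le v_0^{(J)}-v_0.\tag{8}$$

For fixed $j$, the variable $1/g_j$ is tight, because $\lambda_j\le(1+r_{0j})^{d+1}\lambda_0$. Thus $w_j-w_j^{(J)}\to0$ in the sense of (7). Also,

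$$\sum_{j>J}w_j^2\le\frac{v_0^{(J)}-v_0}{\epsilon}+\frac{v_0^2}{g_0}\sum_jB_{0j}^2\frac{\mathbf 1\{g_j<\epsilon\}}{g_j}.$$

By (3) and (6), the last sum has expectation at most $C\sqrt\epsilon$. So $\sum_{j>J}w_j^2\to0$ in the same sense.

Almost every value $x$ of $X_0$ has positive density and is a Lebesgue point of both class densities. At such a point, the $J$ rescaled nearest neighbors converge in law to the first $J$ points $x_1,\dots,x_J$ of a homogeneous Poisson process in the tangent space. Their labels converge jointly to independent signs of mean $\eta(x)$.

On these points, (K) gives

$$u^\top Ku=n^\theta\Big(\sum_iu_i\Big)^2-\sum_{i,j}(A+o(1))r_{ij}^\alpha u_iu_j.$$

Put $x_0=0$. The form $-\sum_{i,j}|x_i-x_j|^\alpha u_iu_j$ is positive definite on $\{\sum_iu_i=0\}$ (Schoenberg, 1937). Let $(1,-W^{(J)})$ be its minimizer on this subspace subject to $u_0=1$. Since $n^\theta\to\infty$, we have $w^{(J)}\to W^{(J)}$ in law, jointly for finitely many $J$. The minimizer is invariant under dilations, so its law depends only on $\alpha$ and $d$.

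The estimates above now show that each $W_j^{(J)}$ is Cauchy in probability as $J\to\infty$. Call its limit $W_j$. They also show that $W\in\ell^2$ and that $w\to W$ in law in $\ell^2$. Given the inputs and projections, $\sum_{j>J}w_j(Y_j-\eta(X_j))$ has mean zero and variance at most $\sum_{j>J}w_j^2$. Hence, jointly with $(\eta(X_0),Y_0)$,

$$\sum_jw_j\big(Y_j-\eta(X_j)\big)\to\sum_jW_j\big(Y_j'-\eta(X_0)\big)\quad\text{in law}.\tag{9}$$

**Step 5: the bias vanishes.** For each fixed pair of inputs, the unscaled kernel converges in probability to

$$K_\infty(x,x')=k\Big(\kappa^{\circ L}\Big(\frac{1+\langle x,x'\rangle}2\Big)\Big).$$

The series $k\circ\kappa^{\circ L}$ has infinite derivative at $1$, so infinitely many of its coefficients are positive. Every power of $\langle x,x'\rangle$ therefore has a positive coefficient in $K_\infty$. A signed measure on $\mathcal M$ that annihilates all $K_\infty(\cdot,x')$ then has all moments zero, and so is zero. Thus these functions span a dense subspace of $C(\mathcal M)$.

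Choose a finite sum $\sum_lc_lK_\infty(\cdot,x_l')$ within $\epsilon$ of $\eta$ in $L^6(P_X)$. Replace $K_\infty$ by the actual unscaled kernel, and let $\mathbf b$ be the vector of values at $X_0,\dots,X_n$. This function has kernel norm at most $\sum_l|c_l|$, so $\mathbf b^\top P\mathbf b\le(\sum_l|c_l|)^2$.

Let $\boldsymbol\eta=(\eta(X_i))_i$ and $e_i=\eta(X_i)-\sum_{j\ne i}w_{ij}\eta(X_j)=v_i(P\boldsymbol\eta)_i$. By (6),

$$\sum_i\frac{g_ie_i^2}{v_i^2}\le\boldsymbol\eta^\top P\boldsymbol\eta\le2\mathbf b^\top P\mathbf b+2\sum_i\frac{(\eta(X_i)-\mathbf b_i)^2}{g_i}.$$

Exchangeability and Hölder's inequality give $\limsup_nE[g_0e_0^2/v_0^2]\le C\epsilon^2$. Since $v_0^2/g_0$ is tight, $e_0\to0$ in probability. Together with (9), this proves the limit law.

**Step 6: the formulas.** The limit satisfies $E[SY]=1-R_*$ and $ES^2=1-R_*+\gamma R_*$. This gives $R_L$, which is infinite if $\gamma$ is. For equally likely classes, the class means of $S$ are $\pm(1-R_*)$, and the two class variances sum to $2R_*(1-R_*+\gamma)$. Substitution in Definition 2 gives $D_L$. ∎

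For the unclipped statement in Remark 2, put $\Lambda_i=\max(1,v_i,1/g_i)$. Its hypotheses and (5) give $E\Lambda_0^8\le C$. Since $w_{0j}^2\le B_{0j}^2(\Lambda_0^4+\Lambda_j^4)$, (3) gives $E\|w\|^4\le4E\Lambda_0^8$. The left side of (9) therefore has bounded fourth moments. The bias satisfies $e_0^2\le\|\eta\|_K^2\,n^{-\theta}v_0$, so it vanishes in $L^2$. The mean squared error thus converges.

### A.3 Proof of Theorem 4

By Steps 2–4 above, we may compute the law of $W$ from any model that satisfies (K).

**Step 1: a convenient model.** Let $X$ be uniform on $[0,1]^d$. Let $\psi$ be the convolution of $(1/2-|x|)_+$ with itself, normalized so that $\psi(0)=1$. It is radial and nonnegative, and it vanishes for $|x|\ge1$. Its Fourier transform $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\xi\cdot x}dx$ is a probability density. Plancherel's theorem gives

$$\int|\xi|^2\hat\psi=\frac{(d+1)(d+2)}{2\pi^2}\le d^2,$$

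and hence $1-\psi(x)\le\min(1,6d|x|^2)$. Define the translation-invariant kernel

$$\mathcal K(x)=\alpha\int_0^1\psi(x/r)\,r^{\alpha-1}dr.$$

Scaling shows that $1-\mathcal K(x)\le A|x|^\alpha$, with asymptotic equality at $0$, where

$$A\le\alpha\int_0^\infty\min(1,6d/r^2)\,r^{\alpha-1}dr\le5d.$$

So (K) holds with $t=r^{-2}$, $\beta=2$ and $a=\alpha/2$.

Let $\delta_i$ be the distance from $X_i$ to its nearest neighbor, capped at $1$. For $r\le\delta_i$, row $i$ of the matrix $\psi((X_i-X_j)/r)$ vanishes off the diagonal. Therefore

$$\big(\mathcal K(X_i-X_j)\big)_{ij}\succeq\operatorname{diag}(\delta_i^\alpha).\tag{10}$$

We first prove $\gamma>0$. Let $X_1$ be the nearest neighbor of $X_0$, and let $\tilde\delta$ be its capped distance to the other training points. Project the difference of the feature vectors of $X_0$ and $X_1$ onto the span of the training features. The coefficient of $X_1$ is $w_1-1$, so (10) gives

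$$\tilde\delta^\alpha(1-w_1)^2\le2A|X_0-X_1|^\alpha.$$

The ratio $|X_0-X_1|/\tilde\delta$ is below any given positive number with probability bounded away from zero as $n\to\infty$. Hence $\Pr(W_1\ge1/2)>0$.

For the rest of the proof, $\theta=\alpha/d$ is sufficiently small, $n$ is sufficiently large in terms of $(\alpha,d)$, and **all constants are absolute**. Note that $d\le1/\theta$. Put

$$M=\theta^{-30},\qquad\varepsilon=\theta\log(1/\theta),\qquad\text{so that }M^{\pm\theta}=1+O(\varepsilon).$$

Let $b=\int|\xi|^\alpha\hat\psi\le d$. Since $\psi$ vanishes on unit vectors, $\hat\psi$ gives mass at least $1/3$ to $\{|\xi|>1/6\}$. Thus $b\ge1/18$. Let $\omega$ be the volume of the unit ball. From $\hat{\mathcal K}(\xi)=\alpha\int_0^1\hat\psi(r\xi)r^{d+\alpha-1}dr$ we obtain

$$0\le\hat{\mathcal K}(\xi)\le\frac{b\theta}{\omega}|\xi|^{-d-\alpha},\qquad\int_{|\xi|>u}\hat{\mathcal K}\le bu^{-\alpha}.\tag{11}$$

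The last bound is an asymptotic equality as $u\to\infty$.

Define

$$\xi_0=(n/\omega)^{1/d},\qquad\bar\delta=(n\omega)^{-1/d},\qquad\bar v=b\xi_0^{-\alpha}.$$

Since $2/\sqrt d\le\omega^{1/d}\le2$, we have $1/(18d)\le\bar v/\bar\delta^\alpha\le4d$. From now on $K_{ij}=\mathcal K(X_i-X_j)/\bar v$ and $g_i=\delta_i^\alpha/\bar v$, so that $K\succeq G$.

**Step 2: crude bounds.** Let $\delta_i'$ be the distance from $X_i$ to its second nearest neighbor, and set

$$\Lambda_i=\max\big\{1,\ 1/g_i,\ 2A(\delta_i')^\alpha/\bar v\big\}.$$

Then $1/\Lambda_i\le v_i\le v_{i\setminus j}\le\Lambda_i$ for every $j\ne i$. A union bound gives $\Pr(\delta_0\le u\bar\delta)\le u^d$, and hence

$$\Pr(1/g_0>y)\le(4d/y)^{1/\theta}\qquad(y\ge1).\tag{12}$$

The variable $(\delta_0'/\bar\delta)^d$ converges in law to a Gamma$(2)$ variable, and has exponential tails uniformly in $n$. Therefore $E\Lambda_0^8\le Cd^{16}\le C\theta^{-16}$.

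Let $I_{ij}=\log(v_{i\setminus j}/v_i)$. By (2), $I_{ij}\le v_{i\setminus j}v_jP_{ij}^2$. Since $P_{ij}^2=B_{ij}^2/(g_ig_j)$,

$$\max(w_{ij}^2,I_{ij})\le B_{ij}^2(\Lambda_i^4+\Lambda_j^4).\tag{13}$$

**Step 3: an upper bound for $v_0$.** Choose a smooth radial function $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2d$. Require that it equal $1$ on the unit ball and vanish outside radius $1+1/d$. Let $\xi_-=\xi_0M^{-1/d}$, and let $F$ have Fourier transform $\chi(\cdot/\xi_-)$. Then $\int F=1$. Plancherel's theorem and Hölder's inequality give

$$\int F^2\le\frac{en}M,\qquad\int|x|^\alpha F^2\le\Big(\frac d{\xi_-}\Big)^\alpha\frac{en}M.$$

Let $\Psi$ be a feature map for $\mathcal K/\bar v$ on $\mathbb R^d$. Condition on an interior value of $X_0$, and put

$$Q=\frac1n\sum_{j\ge1}F(X_j-X_0)\big(\Psi(X_0)-\Psi(X_j)\big),\qquad q=\frac1n\sum_{j\ge1}F(X_j-X_0).$$

The integral of $|F(\cdot-X_0)|$ outside the cube decays faster than any power of $n$. Hence $Eq=1+o(1)$, and by (11),

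$$\|EQ\|^2=\bar v^{-1}\int\big(1-\chi(\xi/\xi_-)\big)^2\hat{\mathcal K}(\xi)\,d\xi+o(1)\le M^\theta+o(1).$$

By independence, $\operatorname{Var}q\le e/M$ and $E\|Q-EQ\|^2\le Cd^2M^{\theta-1}$.

Let $X_*$ be the nearest neighbor of $X_0$. The vector $Q+(1-q)(\Psi(X_0)-\Psi(X_*))$ has coefficient $1$ on $\Psi(X_0)$, so

$$\sqrt{v_0}\le\|Q\|+|1-q|\sqrt{\Lambda_0}.$$

Apply Markov's inequality and average over $X_0$. Outside an event of probability $C\theta^{22}$, we have $\|Q-EQ\|\le\theta$, $|1-q|\le\theta^4$ and $\Lambda_0\le\theta^{-6}$. These bounds imply

$$v_0\le1+C\varepsilon.\tag{14}$$

**Step 4: a lower bound for $v_0$, and small weights.** Let $K^+\preceq K$ be the part of $K$ that comes from frequencies $|\xi|>\xi_0M^{1/d}$. Its diagonal entries are equal and tend to $M^{-\theta}$. By Plancherel's theorem and (11),

$$E\sum_{j\ge1}(K^+_{0j})^2\le\frac n{\bar v^2}\int_{|\xi|>\xi_0M^{1/d}}\hat{\mathcal K}^2\le\frac1M.$$

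So the expected number of eigenvalues of $K^+$ below $M^{-\theta}-2\theta$ is at most $N/(\theta^2M)$. Put $c_*=(M^{-\theta}-2\theta)^{-1}=1+O(\varepsilon)$. The same bound then holds for the number of eigenvalues of $P$ above $c_*$.

Let $\mathcal G=\{i:g_i\ge\theta^2\}$, and let $P_{\mathcal G}$ be the corresponding principal submatrix of $P$. Since $P\preceq G^{-1}$, we have $P_{\mathcal G}\preceq\theta^{-2}I$. Let $H$ be the positive part of $P_{\mathcal G}-c_*I$. Interlacing and the spectral theorem give

$$E\operatorname{tr}H\le\theta^{26}N,\qquad P_{\mathcal G}^2\preceq c_*P_{\mathcal G}+\theta^{-2}H.$$

By (12), exchangeability and Markov's inequality, we have $0\in\mathcal G$ and $H_{00}\le\theta^3$ outside an event of probability $C\theta^{22}$. Multiplying the $(0,0)$ entry of the matrix inequality by $v_0^2$ then gives

$$1+\sum_{j\in\mathcal G\setminus\{0\}}w_{0j}^2\le c_*v_0+\theta v_0^2.\tag{15}$$

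Call an index $i$ *typical* if

$$i\in\mathcal G,\qquad|v_i-1|\le C_2\varepsilon,\qquad\sum_{j\in\mathcal G\setminus\{i\}}w_{ij}^2\le C_2\varepsilon.$$

For a suitable absolute constant $C_2$, (14) and (15) show that $0$ is typical with probability at least $1-C\theta^{22}$.

**Step 5: the exact identity.** Let $\ell_n=E\log(\bar vv_0)$. The quantity $\bar vv_0$ is the value of $v_0$ for the fixed kernel $\mathcal K$. Deleting one of the $n$ training points leaves a sample of size $n-1$, so

$$\iota_n:=E\sum_{j\ge1}I_{0j}=n(\ell_{n-1}-\ell_n).$$

By Step 2, the sequence $\ell_n+\theta\log n$ is bounded. Summing $\iota_n/n$ therefore shows that

$$\liminf_n\iota_n\le\theta\le\limsup_n\iota_n.\tag{16}$$

If both $0$ and $j$ are typical, (2) gives

$$I_{0j}=-\log\big(1-w_{0j}^2v_j/v_0\big)=(1+O(\varepsilon))w_{0j}^2.$$

The sum of $w_{0j}^2$ over these pairs is at most $C_2\varepsilon$. By (13), (3) and the Cauchy–Schwarz inequality, all other pairs contribute at most

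$$(4E\Lambda_0^8)^{1/2}\big(2\Pr(0\text{ is not typical})\big)^{1/2}\le C\theta^3$$

to either $\iota_n$ or $E\|w\|^2$. Consequently, both $E\|w\|^2$ and $E\min(\|w\|^2,C_2\varepsilon)$ equal $(1+O(\varepsilon))\iota_n+O(\theta^3)$.

Recall that $\|w\|\to\|W\|$ in law. Apply Fatou's lemma to the first expectation and bounded convergence to the second. With (16), this gives

$$(1-C\varepsilon)\theta\le E\min(\|W\|^2,C_2\varepsilon)\le E\|W\|^2\le(1+C\varepsilon)\theta.\tag{17}$$

This proves the theorem. ∎

### A.4 Proof of Theorem 5

By (1), the ratio in (a) is $\gamma(\alpha_L/2,d)/\gamma(\alpha_L,d)$. By Theorem 4, it equals $1/2+O(\theta\log(1/\theta))$, where $\theta=\alpha_L/d\le1/d$. The discrimination in (1) is strictly decreasing in $\gamma$. This proves (a).

Part (b) follows because $\gamma(\alpha,d)>0$, while $\gamma(\alpha_L,d)\to0$ as $L\to\infty$.

For (c), the excess classification error lies between

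$$E\big[|\eta(X)|\mathbf 1\{\eta(X)S_n<0\}\big]\quad\text{and}\quad E\big[|\eta(X)|\mathbf 1\{\eta(X)S_n\le0\}\big].$$

By Theorem 3 and the portmanteau theorem, its limit points lie between the same two expressions with $S$ in place of $S_n$. We treat the second expression. The argument for the first is identical.

Condition on $W$ and put $\sigma=\|W\|$. If $\sigma=0$, the expression vanishes. Otherwise let $\zeta_t=\sigma^{-1}\sum_jW_j(Y_j^t-t)$, where the $Y_j^t$ are independent signs of mean $t$. Substituting $\eta(X)=\sigma u$, the conditional expression is $\sigma^2\mathcal I(W)$, where

$$\mathcal I(W)=\int_{|u|<1/\sigma}|u|\,\Pr\big(\operatorname{sign}(u)\,\zeta_{\sigma u}\le-|u|\big)\,h(\sigma u)\,du.$$

By Hoeffding's inequality, the integrand is at most $\|h\|_\infty|u|e^{-u^2/2}$. In particular, $\mathcal I(W)\le2\|h\|_\infty$.

We claim that $\mathcal I(W)\to h(0)/2$ uniformly as $\sigma\to0$. Take any sequence of weight vectors with $\sigma\to0$. Along a subsequence, $\zeta_0$ converges in law to a symmetric variable $\zeta$. The uniform tail bound gives $E\zeta^2=1$. A monotone coupling of the signs gives $E(\zeta_t-\zeta_0)^2\le2|t|$. By dominated convergence,

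$$\mathcal I(W)\to2h(0)\int_0^\infty u\Pr(\zeta\ge u)\,du=\frac{h(0)}2,$$

which proves the claim.

Finally, (17) gives $E\sigma^2=(1+O(\varepsilon))\theta$ and

$$E\big[\sigma^2\mathbf 1\{\sigma^2>2C_2\varepsilon\}\big]\le2E(\sigma^2-C_2\varepsilon)_+=O(\varepsilon\theta).$$

Since $\varepsilon\to0$ as $\theta\to0$, we conclude that $E[\sigma^2\mathcal I(W)]=(h(0)/2+o(1))\theta$. ∎
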